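# The Price of Constant Thresholds under Stochastic Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

Frazier and Yu showed that a stochastic deadline with non-decreasing hazard rate makes the optimal thresholds of a sequential test collapse over time. We determine how much this collapse can be worth. Let $\varepsilon$ be the optimal expected loss. For all evidence distributions, costs and deadlines, some truncated test with constant thresholds has loss at most $3\varepsilon^{2/3}$, and the exponent cannot be improved. If each threshold may have $k$ steps, the sharp exponent is $2k/(2k+1)$. For fixed, mutually absolutely continuous evidence distributions and equal priors, we find the exact worst-case exponent as $\varepsilon\to0$. It is always below 1, and its infimum over such distributions is $4k/(4k+1)$. For Gaussian evidence and constant thresholds it equals $(64/71)^2$. Finally, under non-decreasing hazard rates, order $\log(1/\varepsilon)$ steps are sufficient, and in the worst case necessary, to come within a constant factor of the optimum.

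## 1 Introduction

Without a deadline, the optimal way to choose between two simple hypotheses is the sequential probability ratio test (SPRT), whose thresholds are constant [1]. Frazier and Yu [2] added a random deadline and proved that, when its hazard rate is non-decreasing, the optimal thresholds move monotonically toward each other. Later work treats reward-rate objectives [3], error constraints [4], deadlines that depend on the hypothesis [5], and anytime-valid tests [6]. Whether subjects use collapsing thresholds is disputed [7], and their benefit has been examined numerically in particular environments [8, 9]. Knowing the shape of the optimal policy does not tell us whether an observer needs it. She might do nearly as well by holding her thresholds fixed and forcing a response at a well-chosen time.

In this work we bound the loss of such an observer, and of one who may reset her thresholds a few times, and we construct deadlines that attain the exponents in these bounds. We know of no earlier worst-case comparison of this kind. The closest results concern other objectives. Converging boundaries are classical for reducing the sample size at intermediate parameter values [10, 11], and the curve $b$ used below is a version of Schwarz's asymptotic shape [12]. Lalitha and Javidi [13] found the error exponents of unrestricted tests under a hard cap and a tail constraint at one time. Our Lemma 1(c) is a Bayesian form of their reduction to decisions with an erasure option, a notion that goes back to [14]. Comparing accumulated cost with the current cost of stopping is a ski-rental idea, used for supermartingales in [15].

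Sec. 2 gives the model and the three main theorems. Sec. 3 works out Bernoulli and Gaussian evidence, and shows that a polynomial gap already occurs for the gamma deadlines used in [2].

## 2 Decision-making with Stepped Thresholds

We use the model of [2]. The hypothesis $\theta\in\{0,1\}$ equals 1 with probability $p^0\in(0,1)$. Given $\theta$, the observations are i.i.d. with density $f_\theta$, where $f_0\ne f_1$. We write $\mathbb P_\theta$ for their conditional law, $p^t$ for the posterior after $t$ observations, and
$$S_t=\log\frac{p^t}{1-p^t},\qquad g_t=\min(p^t,1-p^t).$$

The deadline $D\in\{1,2,\dots\}$ is independent of the hypothesis and the observations. Its law is known, with survival function $\bar F(t)=\mathbb P\{D>t\}$ and hazard rate $h_t=\mathbb P\{D=t+1\mid D>t\}$. An error costs 1 and each time step costs $c>0$. If no response is made strictly before $D$, the trial ends at $D$ with penalty $d\ge 1/2$.

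A policy is a stopping time $\sigma$ of the observations, at which the more probable hypothesis is reported if $\sigma<D$. Its expected loss is
$$L(\sigma)=\mathbb E[\bar F(\sigma)g_\sigma+K(\sigma)],\qquad K(t)=c\,\mathbb E\min(t,D)+d\,\mathbb P\{D\le t\}.$$
Note that $K(0)=0$ and
$$K(t+1)-K(t)=\bar F(t)(c+dh_t),\qquad K(t+1)\ge \tfrac12\mathbb P\{D\le t+1\}\ge \tfrac12h_t. \tag{1}$$
The optimal loss $\varepsilon=\inf_\sigma L(\sigma)$ satisfies $\min(c,g_0)\le\varepsilon\le 1/2$.

A *threshold policy* stops at the first $t$ with $S_t\notin(\ell_t,u_t)$, or at a fixed time $T\le\infty$ if that comes first. It is a *$k$-step policy* if each of the sequences $\ell_t$ and $u_t$ changes value at most $k-1$ times on $0\le t<T$. The thresholds need not be symmetric or monotone. The 1-step policies are the truncated SPRTs. Let $L_k$ be the infimum of $L$ over $k$-step policies, which may be tuned with full knowledge of the problem.

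### 2.1 Arbitrary Evidence

Our first goal is to bound $L_k$ in terms of $\varepsilon$ and $k$ alone. Lemma 1 shows that if $\varepsilon$ is small, the observer is unlikely to be still uncertain when waiting becomes expensive. Lemma 2 gives the example showing that this observation yields the right exponent. Define $G(t,y)=\mathbb E\min(g_t,y)$.

**Lemma 1.** *For all stopping times $\sigma,\nu$ and all $t\ge0$:*

*(a) $\mathbb E\max(g_\sigma,K(\sigma))\le L(\sigma)\le \mathbb Eg_\sigma+\mathbb EK(\sigma)$;*

*(b) $L(\sigma)\ge\mathbb E[g_\nu;\sigma\le\nu]$;*

*(c) $G(t,K(t+1))\le\varepsilon$.*

*Proof.* Part (a) follows from $K(t)\ge d(1-\bar F(t))\ge g_t(1-\bar F(t))$. Since $g_t$ is a concave function of the martingale $p^t$, it is a bounded supermartingale. Hence $\mathbb E[g_\sigma;\sigma\le\nu]\ge\mathbb E[g_\nu;\sigma\le\nu]$, which gives (b). For the same reason, every $\sigma$ satisfies
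$$L(\sigma)\ge\mathbb E[g_t;\sigma\le t]+K(t+1)\mathbb P\{\sigma>t\}\ge G(t,K(t+1)).\qquad\square$$

**Lemma 2.** *Let $N=2k+1$ and $0<q\le1/(4N)$. Let $p^0=1/2$, and let each observation be a bit that equals $\theta$ with probability $1-q$. Take $c=q^N$ and $h_t=q^{2N-1-t}$ for $0\le t\le 2N-1$. Then*
$$\varepsilon\le(d+2)4^Nq^N\qquad\text{and}\qquad L_k\ge q^{N-1}/8.$$

*Proof.* Consider stopping when one symbol has appeared $N$ times. This takes at most $2N-1$ steps and errs with probability at most $2^{2N-1}q^N$. It runs past time $t$ only if at least $t-N+1$ of the first $t$ bits are wrong, which has probability at most $2^tq^{t-N+1}$. Lemma 1(a) and Eq. 1 give the bound on $\varepsilon$.

Now suppose that a $k$-step policy has $L(\sigma)<q^{N-1}/8$. Call a string *critical* if it has $N-1$ ones and $j\le N-1$ zeros. Since $(1-q)^N\ge1/2$, a critical string of length $t$ contributes at least $q^{N-1}/4$ to $\mathbb Eg_t$. By Lemma 1(b), $\sigma>t$ on every such string. In particular $T>2N-2$.

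The upper threshold changes at most $k-1$ times. So for some $j\in\{0,2,\dots,2k-2\}$ and $t=N-1+j$, we have $u_t=u_{t+2}$. Take a critical string with $j+1$ zeros and append a one. The resulting string has length $t+2$. Its log odds equal those of a critical string of length $t$, so they are below $u_t=u_{t+2}$. They exceed those of a critical string of length $t+2$, so they are above $\ell_{t+2}$.

Thus $\sigma>t+2$ on this string, whose probability is at least $q^{j+1}/4$. By Eq. 1, $K(t+3)\ge q^{N-2-j}/2$. Therefore $L(\sigma)\ge q^{N-1}/8$, a contradiction. $\square$

**Theorem 1.** *For every $k\ge1$ and all $p^0,f_0,f_1,c,d,D$,*
$$L_k\le 3k\,\varepsilon^{2k/(2k+1)}.$$
*Conversely, for every $k$ and $d$ there are problems with equal priors, Bernoulli evidence, increasing hazard rate and arbitrarily small $\varepsilon$ in which*
$$L_k\ge \frac{\varepsilon^{2k/(2k+1)}}{8(d+2)16^k}.$$

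*Proof.* The converse is Lemma 2 with $q\to0$. For the upper bound we may assume $\varepsilon<1/2$, since otherwise stopping at once is optimal. Put
$$r=(2\varepsilon)^{-1/(2k+1)},\qquad w_j=r^{2j-1}\varepsilon,\qquad y_j=r^{2j}\varepsilon,$$
so that $w_{k+1}=1/2$. For $y\le y_k$ let $t(y)=\min\{t\ge0:K(t+1)>y\}$, which is finite because $y_k<d$. Let $T_0=0$, $T_j=t(y_j)$ for $1\le j\le k$, and $T_{k+1}=\infty$. During $T_{j-1}\le t<T_j$, stop if $g_t\le w_j$. This is a $k$-step policy with $T=T_k$.

We first bound the error. The process $\min(g_t,w_j)$ is a supermartingale, so
$$\mathbb E[g_\sigma;T_{j-1}\le\sigma<T_j]\le\mathbb E[\min(g_\sigma,w_j);\sigma\ge T_{j-1}]\le G(T_{j-1},w_j).$$
For $j=1$ this is at most $w_1=r\varepsilon$. For $j\ge2$ it is at most $rG(T_{j-1},y_{j-1})\le r\varepsilon$, by Lemma 1(c). Hence $\mathbb Eg_\sigma\le(k+1)r\varepsilon$.

Next, $K(\sigma)\le y_k$ always. Let $y_{j-1}\le y<y_j$ with $1\le j\le k$. If $K(\sigma)>y$, then $\sigma>t(y)\ge T_{j-1}$, and so $g_{t(y)}>w_j$. Lemma 1(c) gives
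$$\min(y,w_j)\,\mathbb P\{K(\sigma)>y\}\le G(t(y),y)\le\varepsilon.$$
Integrating over $y$ yields $\mathbb EK(\sigma)\le\varepsilon+k\varepsilon(\log r+r-1)$. Since $\log r\le r/e$,
$$L(\sigma)\le(2k+1+k/e)\,2^{-1/(2k+1)}\varepsilon^{2k/(2k+1)}\le3k\,\varepsilon^{2k/(2k+1)}.\qquad\square$$

### 2.2 Fixed Evidence

In Lemma 2 the observations become more reliable as $\varepsilon\to0$. We now hold them fixed and vary only the costs and the deadline. Throughout this subsection, $p^0=1/2$ and $f_0,f_1$ are mutually absolutely continuous.

For $\lambda\in[0,1]$ and $z,s\ge0$, define
$$\varphi_+(\lambda)=-\log\int f_1^\lambda f_0^{1-\lambda},\qquad \varphi_-(\lambda)=\varphi_+(1-\lambda),\qquad H_\pm(z,s)=\max_{0\le\lambda\le1}\{\lambda s+z\varphi_\pm(\lambda)\}.$$
The sign $+$ belongs to the upper threshold and $-$ to the lower one. We usually argue for $+$ and drop the sign. Exchanging the hypotheses gives the mirror statement.

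The function $\varphi$ is continuous, strictly concave, smooth on $(0,1)$, and zero at both endpoints. Its maximum $\chi$, attained at $\lambda^*\in(0,1)$, is the Chernoff information. Let $\bar m=\mathbb E_1S_1\le\infty$. Each $m\in[0,\bar m)$ equals $-\varphi'(\lambda)$ for one $\lambda\in[\lambda^*,1)$. Let $\mathbb Q_m$ make the observations i.i.d. with density proportional to $f_1^\lambda f_0^{1-\lambda}$. Under $\mathbb Q_m$, the walk $S_t$ has drift $m$ and increments of finite variance.

We use the following elementary properties of $H$.

- It is homogeneous of degree one, non-decreasing and Lipschitz in $z$, and convex in $s$ with slopes in $[\lambda^*,1]$.
- At $s=zm$ the maximum is attained by the $\lambda$ corresponding to $m$. In particular $H(z,0)=z\chi$.
- $H(z,s)=s$ if $z=0$ or $s\ge z\bar m$.

So $H(z,s)-s$ is non-negative and non-increasing in $s$, and for $z,s>0$,
$$H(z,zm)-zm\to H(z,s)-s\qquad\text{as } m\uparrow\min(s/z,\bar m). \tag{2}$$

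We measure time and log odds in units of a large number $n$, writing $z=t/n$. Define
$$b(z)=\min\{s\ge0:\ H_+(z,s)\ge1\text{ and }H_-(z,s)\ge1\}.$$
This function is Lipschitz and non-increasing, with $b(0)=1$, and it vanishes exactly on $[1/\chi,\infty)$.

Call $\alpha\in(0,1)$ *$k$-feasible* if, for each sign, there are levels $\alpha=a_1\ge\dots\ge a_{k+1}=0$ such that for all $j\le k$ and $z\ge0$,
$$H(z,a_{j+1})<\alpha\quad\Longrightarrow\quad b(z)+H(z,a_j)-a_j\ge\alpha. \tag{3}$$
In words, as long as dropping to the next level would cause too many errors, staying at the present level must be affordable. Let $\alpha_k$ be the supremum of the $k$-feasible numbers. It depends only on $k$, $f_0$ and $f_1$.

We will show that $\alpha_k$ is the worst-case exponent. Lemma 3 bounds it, and Lemma 4 collects standard estimates. Lemma 5 turns feasible levels into a policy. Lemmas 6 and 7 extract levels from any policy with small loss.

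**Lemma 3.** *There is $\kappa>0$, depending only on $f_0,f_1$, such that $4k/(4k+1)\le\alpha_k\le1-\kappa/k$ for all $k$.*

*Proof.* Put $\omega=1/(4k+1)$, $\alpha=1-\omega$ and $a_j=4\omega(k+1-j)$. Suppose $H(z,a_{j+1})<\alpha$, and let $s=b(z)$. Since $H(z,s)\ge1$, the difference $y=s-a_{j+1}$ is positive. If $s\ge a_j$, then $s+H(z,a_j)-a_j\ge H(z,s)\ge1$. Otherwise convexity gives $H(z,a_j)\ge1+(4\omega-y)\omega/y$, so
$$s+H(z,a_j)-a_j\ \ge\ 1+(4\omega-y)\Big(\frac\omega y-1\Big)=\alpha+\frac{(2\omega-y)^2}{y}\ \ge\ \alpha.$$
Thus $\alpha$ is $k$-feasible.

For the upper bound, choose a nondegenerate compact interval $I\subset(0,1/\chi)$ so close to $1/\chi$ that $b(z)<z\bar m$ on $I$ for both signs. At each point of $I$, at least one sign has $H(z,b(z))=1$. By continuity we may shrink $I$ so that one sign does throughout, and we use that sign. There are $\delta>0$ and $\lambda'<1$ such that $\partial_sH\le\lambda'$ for $z\in I$ and $s\le b(z)+\delta$. There $H$ is strictly increasing in $z$, so $b(I)$ has positive length.

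Let $\alpha$ be $k$-feasible. We may assume $\alpha>\chi\max I$ and $1-\alpha<(1-\lambda')\delta$, since otherwise $1-\alpha$ is bounded below by a constant. For each $z\in I$ there is then a $j\le k$ with $H(z,a_{j+1})<\alpha\le H(z,a_j)$. The second inequality gives $b(z)-a_j\le(1-\alpha)/\lambda^*$. The first, with Eq. 3, gives $a_j-b(z)\le(1-\alpha)/(1-\lambda')$. So $k$ intervals of length $O(1-\alpha)$ cover $b(I)$, which proves the bound. $\square$

**Lemma 4.** *(a) A threshold policy with $T<\infty$ and $\ell_t\le0\le u_t$ satisfies*
$$\mathbb Eg_\sigma\le e^{-T\chi}+\tfrac12\sum_{t<T}\big(e^{-H_+(t,u_t)}+e^{-H_-(t,|\ell_t|)}\big),$$
$$\mathbb P\{\sigma>t\}\le\tfrac12\big(e^{u_t-H_+(t,u_t)}+e^{|\ell_t|-H_-(t,|\ell_t|)}\big)\qquad(t<T).$$

*(b) Let $0\le m<\bar m$ and $s,\eta\ge0$. If an event $A\subseteq\{|S_t-tm|\le\eta\}$ is determined by the first $t$ observations, then*
$$\mathbb P(A)\ge\tfrac12e^{tm-H(t,tm)-\eta}\,\mathbb Q_m(A), \tag{4}$$
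$$\mathbb E[\min(g_t,e^{-s});A]\ge\tfrac12e^{-H(t,tm)-(s-tm)^+-\eta}\,\mathbb Q_m(A). \tag{5}$$
*Consequently, every policy satisfies*
$$\mathbb Q_m\{\sigma\le t\}\le2L(\sigma)e^{H(t,tm)+\eta}+\mathbb Q_m\{|S_t-tm|>\eta\}. \tag{6}$$

*Proof.* Part (a) follows from the Chernoff bounds $\mathbb P_0\{S_t\ge s\}\le e^{-H(t,s)}$ and $\mathbb P_1\{S_t\le s\}\le e^{s-H(t,s)}$, and their mirror images.

For (b), the densities of $\mathbb P_0$ and $\mathbb P_1$ with respect to $\mathbb Q_m$ at time $t$ are $e^{-\lambda S_t-t\varphi(\lambda)}$ and $e^{(1-\lambda)S_t-t\varphi(\lambda)}$. On $A$ they are at least $e^{-H(t,tm)-\eta}$ and $e^{tm-H(t,tm)-\eta}$. Now use $d\mathbb P\ge\frac12d\mathbb P_1$ and $g_t\,d\mathbb P=\frac12\min(d\mathbb P_0,d\mathbb P_1)$. Eq. 6 follows from Lemma 1(b) and Eq. 5 with $s=0$. $\square$

**Lemma 5.** *If $\alpha$ is $k$-feasible and $\alpha'<\alpha$, there is $\varepsilon_0>0$ such that $L_k\le\varepsilon^{\alpha'}$ for all $c,d,D$ with $\varepsilon\le\varepsilon_0$.*

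*Proof.* Let $n=\log(1/\varepsilon)$ and $0<\delta<\alpha-\alpha'$. We first show that for large $n$, uniformly in $c,d,D$,
$$K(t+1)\le e^{-n(b(t/n)-\delta)}\qquad(0\le t\le\alpha n/\chi). \tag{7}$$
Fix $0<z\le\alpha/\chi$ and $0<s<b(z)$. One sign has $H(z,s)<1$. By Eqs. 2 and 5 with $\eta=n^{2/3}$,
$$G(\lceil nz\rceil,e^{-ns})\ge e^{-nH(z,s)-o(n)}>\varepsilon$$
for large $n$. Lemma 1(c) then forces $K(\lceil nz\rceil+1)<e^{-ns}$. Apply this on a sufficiently fine finite grid of values of $z$, with $s>b(z)-\delta/2$. Monotonicity of $K$ and continuity of $b$ give Eq. 7.

Let $T=\lceil\alpha n/\chi\rceil$. For $t<T$, set $u_t=na_j$, where $j$ is the largest index with $H(t/n,a_j)\ge\alpha$. This index exists because $H(z,a_1)\ge\alpha$. It is at most $k$ because $t\chi<\alpha n$, and it is non-decreasing in $t$. Define $\ell_t$ by the mirror rule. The result is a $k$-step policy.

Lemma 4(a) gives $\mathbb Eg_\sigma\le(T+1)e^{-\alpha n}$. Together with Eqs. 3 and 7, it also gives $K(t+1)\mathbb P\{\sigma>t\}\le e^{-(\alpha-\delta)n}$ for each $t<T$. Hence $L(\sigma)\le(2T+1)e^{-(\alpha-\delta)n}\le\varepsilon^{\alpha'}$ for large $n$. $\square$

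For the converse, fix $\alpha\in(0,1)$ and put $\beta(z)=\min\{s\ge0:H(z,s)\ge\alpha\}$. This function is continuous and non-increasing. It equals $\alpha$ on $[0,\alpha/\bar m]$ and first vanishes at $\alpha/\chi$. In the next two lemmas, $n\to\infty$ along any sequence, and the costs and deadline may depend on $n$.

**Lemma 6.** *Let threshold policies $\sigma_n$ satisfy $L(\sigma_n)\le e^{-\alpha n}$, and let $J\subset(0,\alpha/\chi)$ be a compact interval. For large $n$, and uniformly over integers $t\in nJ$, we have $t<T$ and*
$$u_t/n\ge\min\{\beta(t/n),\ \bar m\,t/n\}-o(1).$$
*The mirror bound holds for $-\ell_t$. In particular $\ell_t<0$ on $nJ$ for large $n$.*

*Proof.* By compactness it suffices to treat times $t_n$ with $t_n/n\to z\in J$. Take $0\le m<\min(\beta(z)/z,\bar m)$, so that $H(z,zm)<\alpha$. By Eq. 6, the event $\{\sigma_n>t_n,\ |S_{t_n}-t_nm|\le n^{2/3}\}$ has $\mathbb Q_m$-probability tending to 1. Once it is non-empty, $T>t_n$ and $u_{t_n}>t_nm-n^{2/3}$. Let $m$ increase to its upper limit. $\square$

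A step must therefore start high. The next lemma shows that it then keeps many trials running until its end.

**Lemma 7.** *Let $k$-step policies $\sigma_n$ satisfy $L(\sigma_n)\le e^{-\alpha n}$. Along a subsequence there are $0=z_0\le\dots\le z_k=\alpha/\chi$ such that, with $a_j=\beta(z_{j-1})$, every $z\in(z_{j-1},z_j)$ satisfies*
$$\mathbb P\{\sigma_n>nz\}\ge e^{-n(H(z,a_j)-a_j)-o(n)}.$$

*Proof.* List the change times of the upper threshold, padding with $\infty$ to obtain $k-1$ entries. Divide them by $n$, cap them at $\alpha/\chi$, and pass to a subsequence along which they converge to $z_1,\dots,z_{k-1}$.

Fix $z\in(z_{j-1},z_j)$ and $0<m<\min(a_j/z,\bar m)$. Choose $\delta>0$ with $z_{j-1}+\delta<z$ and $\beta(z_{j-1}+\delta)>zm$. We claim that, for large $n$, the difference $u_t-tm$ exceeds a fixed positive multiple of $n$ on $\delta n\le t\le zn$.

For $\delta\le t/n\le z_{j-1}+\delta$, this follows directly from Lemma 6. On the rest of the range, $u_t$ is constant. For large $n$ it equals $u_{\lfloor nz'\rfloor}$, where $z'$ is any fixed point of $(z_{j-1},z_j)$. We apply Lemma 6 at a suitable $z'$:

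- If $\alpha/\bar m>z_{j-1}$, take $z'=\min(z,\alpha/\bar m)$. The resulting bound is $\min(\alpha,z\bar m)>zm$.
- Otherwise take $z'=z_{j-1}+\delta$. The resulting bound is $\beta(z')>zm$.

This proves the claim. Lemma 6 also gives $\ell_t<0$ on the whole range, and $T>zn$.

Since $\delta m<\beta(\delta)$, Eq. 6 gives $\mathbb Q_m\{\sigma_n\le\delta n\}\to0$. By Kolmogorov's inequality, $\max_{t\le zn}|S_t-tm|\le n^{2/3}$ with $\mathbb Q_m$-probability tending to 1. Such paths stay between the thresholds on $[\delta n,zn]$, so $\mathbb Q_m\{\sigma_n>zn\}\to1$. Apply Eq. 4 at time $\lfloor nz\rfloor$, and then Eq. 2. $\square$

We can now identify the exponent.

**Theorem 2.** *Fix $k\ge1$, equal priors, and distinct mutually absolutely continuous $f_0,f_1$. Then $4k/(4k+1)\le\alpha_k<1$, and:*

*(a) For each $\alpha<\alpha_k$ there is $\varepsilon_0>0$ such that $L_k\le\varepsilon^\alpha$ for all $c,d,D$ with $\varepsilon\le\varepsilon_0$.*

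*(b) For each $d$ there is a sequence of costs $c$ and deadlines with non-decreasing hazard rate along which $\varepsilon\to0$ and $L_k=\varepsilon^{\alpha_k+o(1)}$.*

*Proof.* By Lemmas 3 and 5, only (b) remains. Take $c=e^{-n}$, so that $\varepsilon\ge e^{-n}$. Consider the policy with $u_t=-\ell_t=nb(t/n)$ and $T=\lceil n/\chi\rceil$. Lemma 4(a) gives $\mathbb Eg_\sigma\le(T+1)e^{-n}$ and $\mathbb P\{\sigma>t\}\le e^{nb(t/n)-n}$. Therefore
$$\mathbb P\{D\le t+1\}\le e^{-nb(t/n)+o(n)}\ \text{ uniformly in }t<n/\chi\quad\Longrightarrow\quad\varepsilon=e^{-n+o(n)}. \tag{8}$$
Choose $h_t=e^{-nb(t/n)}$. This hazard rate is non-decreasing, so $\mathbb P\{D\le t+1\}\le(t+1)h_t$ and Eq. 8 applies.

Suppose that $\alpha\in(0,1)$ and $L_k<e^{-\alpha n}$ for infinitely many $n$. Choose $k$-step policies $\sigma_n$ with loss below $e^{-\alpha n}$, and apply Lemma 7. Its levels satisfy $a_1=\alpha$ and $a_{k+1}=0$. By Eq. 1, $L(\sigma_n)\ge\frac12h_t\mathbb P\{\sigma_n>t\}$ for every $t$. Hence
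$$b(z)+H(z,a_i)-a_i\ge\alpha\qquad\text{for } z\in(z_{i-1},z_i).$$
This remains true when $a_i$ is replaced by $a_j$ with $j\ge i$, because $H(z,s)-s$ is non-increasing in $s$. By continuity it holds with $a_j$ for all $0\le z<z_j$.

Now $H(z_j,a_{j+1})\ge\alpha$, so $H(z,a_{j+1})<\alpha$ implies $z<z_j$. Thus Eq. 3 holds, and the mirror argument gives it for the other sign. It follows that $\alpha\le\alpha_k$. So $L_k\ge\varepsilon^{\alpha_k+o(1)}$, and (a) gives the reverse inequality. $\square$

### 2.3 Reaching a Constant Factor

Since $\alpha_k<1$, no fixed number of steps guarantees a bounded ratio $L_k/\varepsilon$. We now find how many steps are needed. The lower bound must add up losses from many different times, so it needs finer estimates than those above.

For the upper bound we use the following result of [2]. Suppose the hazard rate is non-decreasing. Then there are closed intervals $C^0\supseteq C^1\supseteq\cdots$, each empty or containing $1/2$, such that it is optimal to stop at the first time $\sigma^*$ at which $p^t$ is outside the interior of $C^t$. The minimal further loss $V_t(p)$, given $D>t$ and $p^t=p$, is non-negative and concave in $p$. It equals $\min(p,1-p)$ outside that interior.

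**Theorem 3.** *(a) If the hazard rate is non-decreasing and $k\ge2$, then $L_k/\varepsilon\le1+\varepsilon^{-1/(k-1)}$.*

*(b) Let $f_\theta=N(\theta,1)$ and $p^0=1/2$. For each $d$ there are $\kappa>0$ and a sequence of costs $c$ and deadlines with increasing hazard rate, along which $\varepsilon\to0$ and*
$$L_k/\varepsilon\ge\kappa\,\varepsilon^{-1/(600k)}\qquad\text{for all }k\ge1.$$

Thus $1+\lceil\log_2(1/\varepsilon)\rceil$ steps achieve a ratio of at most 3, while any bounded ratio requires $\Omega(\log(1/\varepsilon))$ steps in the worst case.

*Proof of (a).* Let $\Delta=\log(1/\varepsilon)/(k-1)$. Round the log odds of each endpoint of $C^t$ toward zero, to the set $\pm\{0,\Delta,\dots,(k-1)\Delta\}$. Let $T$ be the first time at which $C^t$ is empty, with $T=\infty$ if there is none. This defines a $k$-step policy $\sigma\le\sigma^*$.

We claim that $g_\sigma\le e^\Delta V_\sigma(p^\sigma)+\varepsilon$. This is clear if $|S_\sigma|\ge(k-1)\Delta$ or $\sigma=\sigma^*$. Otherwise $p=p^\sigma$ lies between $1/2$ and an endpoint $a$ of $C^\sigma$, within $\Delta$ of $a$ in log odds. Say $a<p\le1/2$. Concavity gives $V_\sigma(p)\ge a(1-p)/(1-a)\ge e^{-\Delta}p$, as claimed.

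Since $\sigma\le\sigma^*$, we have $\varepsilon\ge\mathbb E[K(\sigma)+\bar F(\sigma)V_\sigma(p^\sigma)]$. Hence $L(\sigma)\le e^\Delta\varepsilon+\varepsilon$. $\square$

*Proof of (b).* Here $\chi=1/8$, $\bar m=1/2$, and $H(t,s)=(s+t/2)^2/(2t)$ for $0\le s\le t/2$. Below, $n$ is a large integer and $\kappa$ denotes positive constants depending only on $d$. With $\Phi$ the standard normal distribution function, set
$$B_t=\sqrt{2nt}-t/2,\qquad c=\Phi(-\sqrt{2n}),\qquad h_t=\frac{c}{\Phi(\sqrt{2n}-\sqrt t)}\quad(0\le t\le8n).$$
The hazard rate increases to $h_{8n}=1$, and $c$ is of order $n^{-1/2}e^{-n}$.

For $1\le t\le 8n$ we have $\mathbb P_0\{S_t\ge B_t\}=h_t\mathbb P_1\{S_t<B_t\}=c$, and $B_{8n}=0$. So stopping at the first $t\ge1$ with $|S_t|\ge B_t$ has loss $O(nc)$. Thus $c\le\varepsilon=O(nc)$.

We will show that every $k$-step policy has $L(\sigma)\ge\kappa\,nc\,e^{n/(500k)}$. This suffices, since $\log(1/\varepsilon)\le1.2n$. We may assume $L(\sigma)\le e^{-0.99n}$. Lemma 6 applies to every sequence of such policies, so for large $n$ they all have $T>7n$ and $\ell_t<0$ on $[4n,7n]$.

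On this window, direct calculation gives three facts:

- $B_t$ falls by between $1/7$ and $1/4$ per step.
- $H(t,B_t)=n$.
- $\partial_sH(t,s)\in[1/2,3/4]$ whenever $|s-B_t|\le0.04n$.

*Choosing blocks.* The running minimum $v_t=\min_{4n\le i\le t}u_i$ divides the window into at most $k$ blocks on which it is constant. Those that meet $[5n,7n]$ and have length at least $n/k$ cover more than $n$ times. Since $\sum_{M\ge1}1/(2M^2)<1$, at least $n/(2M^3)$ of them share some length $M\ge n/k$.

Put $\xi=(M-1)/100\le0.03n$. Across each of these blocks, $B$ falls by at least $2\xi$. So each is either *low*, with $u_t=v_t\le B_t-\xi$ at its first time, or *high*, with $v_t\ge B_t+\xi$ at its last time.

*Low blocks.* For the first time $t$ of a low block, let $A_t=\{0\le S_t-B_t+\xi\le1\}$. On $A_t$ we have $\sigma\le t$ and $S_t>0$. The $\mathbb P_0$-density of $S_t$ there is $(2\pi t)^{-1/2}e^{-H(t,s)}$, so $\mathbb P_0(A_t)\ge\kappa ce^{\xi/2}$.

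Under $\mathbb P_0$ the walk has drift $-1/2$. So with a fixed positive probability, independently of $A_t$, we have $S_{t+i}-S_t<-1-i/4$ for all $i\ge1$. If this and $A_t$ both occur, no later event $A_{t'}$ occurs. Hence $\mathbb P_0(\bigcup A_t)\ge\kappa\sum\mathbb P_0(A_t)$.

Apply Lemma 1(b) with $\nu$ the first $t$ for which $A_t$ occurs. This gives $L(\sigma)\ge\frac12\mathbb P_0(\bigcup A_t)$, which is at least $\kappa ce^{\xi/2}$ times the number of low blocks.

*High blocks.* Let $t\ge5n$ be the last time of a high block. Put $y=B_t+\xi$ and $m=y/t\in[0.03,0.14]$. Under $\mathbb Q_m$, the event $y-2\le S_t\le y-1$ has probability at least $\kappa n^{-1/2}$. Given such an endpoint, the Brownian bridge crossing formula bounds the probability of reaching $y$ before time $t$ by $e^{-2y(y-S_t)/t}\le e^{-0.06}$.

Since $H(4n,4nm)\le0.82n$, Eq. 6 with $\eta=0.1n$ shows that $\mathbb Q_m\{\sigma\le4n\}$ is exponentially small in $n$. So is the $\mathbb Q_m$-probability that $S_i\le0$ for some $4n\le i\le t$. Because $\ell_i<0$ and $u_i\ge y$ on that range,
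$$\mathbb Q_m\{\sigma>t,\ |S_t-y|\le2\}\ge\kappa n^{-1/2}.$$
Eq. 4 now gives $\mathbb P\{\sigma>t\}\ge\kappa n^{-1/2}e^{B_t-n+\xi/4}$.

By the Gaussian tail estimate, $h_t$ is of order $cn^{1/2}e^{n-B_t}$ on the window. In particular $\bar F(7n)\ge1-7nh_{7n}\to1$. By Eq. 1, each high block therefore contributes at least $\kappa ce^{\xi/4}$ to
$$\mathbb EK(\sigma)=\sum_t\big(K(t+1)-K(t)\big)\mathbb P\{\sigma>t\}.$$

At least half of the chosen blocks are of one type, so
$$L(\sigma)\ge\kappa\,nc\,M^{-3}e^{M/400}\ge\kappa\,nc\,e^{M/500}\ge\kappa\,nc\,e^{n/(500k)}.\qquad\square$$

## 3 Worked examples

We now evaluate the exponent of Theorem 2 in standard cases, all with equal priors. Multiplying $\varphi$ by a constant only rescales time, so it leaves $\alpha_k$ unchanged. We begin by showing that the bound $4k/(4k+1)$ is best possible.

**Proposition 1.** *If each observation is a bit equal to $\theta$ with probability $1-q$, then $\alpha_k\to4k/(4k+1)$ as $q\to0$.*

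*Proof.* Let $W=\log((1-q)/q)$ and $\eta=(\log2)/W$. Then
$$\varphi(\lambda)=-\log(1-q)-\log\big(e^{-\lambda W}+e^{-(1-\lambda)W}\big),$$
so $|\varphi(\lambda)/W-\min(\lambda,1-\lambda)|\le\eta$. After rescaling time, $H(z,s)$ is within $2\eta$ of $\max\{s,(s+z)/2\}$ for $z\le2$.

Let $\alpha$ be $k$-feasible, and let $a\ge a'$ be consecutive levels. We claim that $a-a'\le4(1-\alpha)+18\eta$. This is clear if $a'\ge\alpha-6\eta$. Otherwise put $z=2\alpha-a'-6\eta\in(\alpha,2)$. Then
$$H(z,a')<\alpha,\qquad b(z)\le2-z+4\eta,\qquad H(z,a)-a\le(z-a)/2+2\eta,$$
and Eq. 3 gives the claim. Summing over the $k$ steps yields $\alpha\le4k/(4k+1)+5\eta$. Lemma 3 gives the matching lower bound. $\square$

**Proposition 2.** *For Gaussian evidence with distinct means and a common variance, $\alpha_1=(64/71)^2\approx0.8125$.*

*Proof.* By rescaling time, take $f_\theta=N(\theta,1)$. Then $b(z)=1$ on $[0,2]$ and $b(z)=\sqrt{2z}-z/2$ on $[2,8]$. By Lemma 3 we may assume $\alpha\ge4/5$. Eq. 3 requires $b(z)+H(z,\alpha)-\alpha\ge\alpha$ for all $z<8\alpha$. For $2\le z\le8$ the left side is
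$$\sqrt{2z}-\frac{3z}8-\frac\alpha2+\frac{\alpha^2}{2z}.$$
At $z=8\alpha$ the requirement becomes $4\sqrt\alpha\ge71\alpha/16$, so $\alpha\le(64/71)^2$ is necessary. It is also sufficient: the displayed expression decreases for $z\ge32/9$, while $b(z)\ge8/9>\alpha$ for $z\le32/9$. $\square$

The deadline in Theorem 2(b) was built from the curve $b$. For symmetric evidence and constant thresholds, gamma deadlines come arbitrarily close to the same exponent.

**Proposition 3.** *In the setting of Theorem 2, suppose $\varphi_+=\varphi_-$. For each $d$ and each $\alpha\in(\alpha_1,1)$, there is a sequence of costs $c$ and deadlines $D=\lceil Y\rceil$, with $Y$ gamma distributed, along which $\varepsilon\to0$ and $L_1\ge\varepsilon^{\alpha+o(1)}$.*

*Proof.* Since $\alpha$ is not 1-feasible, some $z^*<\alpha/\chi$ satisfies
$$b(z^*)+H(z^*,\alpha)-\alpha<\alpha. \tag{9}$$
In particular $0<b(z^*)<1$, so $z^*>0$. On $[0,1/\chi]$ the function $b(z)=\inf_{0<\lambda\le1}(1-z\varphi(\lambda))/\lambda$ is concave. It thus has a supporting line at $z^*$, with some slope $-v<0$.

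Choose $\rho,\mu>0$ so that $\gamma(z)=\rho\,(z/\mu-1-\log(z/\mu))$ is tangent to this line at $z^*$. With $y=z^*/\mu$, the conditions are
$$\rho(1-y)=vz^*,\qquad\frac{y-1-\log y}{1-y}=\frac{b(z^*)}{vz^*}.$$
These can be solved, because the left side of the second takes every positive value on $(0,1)$. Convexity gives $\gamma\ge b$ on $(0,1/\chi]$. Since $\gamma(\mu)=0$, it follows that $\mu\ge1/\chi$.

Let $Y$ have shape $\rho n$ and mean $\mu n$, and let $c=e^{-n}$. The Chernoff bound gives $\mathbb P\{Y\le nz\}\le e^{-n\gamma(z)}$ for $z\le\mu$, so $\varepsilon=e^{-n+o(n)}$ by Eq. 8. By Cramér's theorem, $\mathbb P\{Y\le nz^*\}=e^{-nb(z^*)+o(n)}$.

Suppose 1-step policies had loss at most $e^{-\alpha n}$ for infinitely many $n$. Along a subsequence, Lemma 7 and Eq. 1 would bound their loss below by $\exp\{-n[b(z^*)+H(z^*,\alpha)-\alpha]-o(n)\}$. This contradicts Eq. 9. $\square$

Proposition 3 covers the evidence simulated in [2], which is Bernoulli with parameters $0.45$ and $0.55$. With that evidence and their penalty $d=2$, the ratio $L_1/\varepsilon$ grows at least as a power of $1/\varepsilon$ along suitable sampling costs and gamma deadlines.

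## 4 Discussion

We have shown that the collapsing thresholds of [2] cannot be replaced by any fixed number of steps without a polynomial increase in worst-case loss. The size of that increase is limited, however. Constant thresholds with a cutoff time turn a loss of $\varepsilon$ into at most $3\varepsilon^{2/3}$ in every problem. In the fixed-evidence setting of Theorem 2, the bound improves to $\varepsilon^{4/5-o(1)}$. Both exponents are best possible.

The difference between them comes from convexity. With fixed evidence, small losses require many observations, and the tails of the log odds are governed by the convex function $H$. At a given time, lowering the threshold and raising it cannot then both be maximally costly. In Lemma 2, each observation moves the belief so far that both are.

Our lower bounds concern relative loss when $\varepsilon$ is small, and they use a sampling cost $c\le\varepsilon$. They do not imply a large gap at the parameter values simulated in [2], or a large difference in reward rate. They suggest that collapsing thresholds matter most when errors and missed deadlines are both rare, time is cheap, and the hazard rate rises through many orders of magnitude during the trial.

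Two questions remain open. The constants in Theorem 1 do not match as $k$ grows, and the constant 600 in Theorem 3 has not been optimized. It would also be useful to find the corresponding exponents for the linear and exponential thresholds that are commonly fitted to behavioral data.
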